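# Computing Expected Trace Statistics for Graph Models with Independent Links: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials in the traces of powers of the adjacency matrix are easy to evaluate on a given graph. This note determines which of them are also easy to average exactly over a random graph with independent links. Up to factors of bounded degree, the only tractable ones for undirected graphs are the powers of the link count. For directed graphs there is a second tractable family, which comes from the characteristic polynomial. An explicit parameter, the defect, gives a dichotomy between fixed-parameter tractability and #W[1]-hardness. Under the Exponential Time Hypothesis, it determines the optimal exponent of each statistic up to a logarithmic factor.

## 1 Introduction and Problem Definition

Let $A$ be the adjacency matrix of a graph with $N$ nodes. The trace $p_n(A)=\operatorname{tr}A^n$ counts closed walks of length $n$. A **trace statistic** is a polynomial $f$ in $p_1,p_2,\dots$ with rational coefficients. Equivalently, it is a symmetric function of the eigenvalues. If the links are independent and $P=E[A]$ is the expected adjacency matrix, we write

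$$E_f(P)=E[f(A)].$$

*The problem is to determine, for every trace statistic $f$, the cost of computing $E_f(P)$ exactly from $P$.*

The question comes from Schulte [11], who computes expected motif counts by evaluating the count on $P$. He illustrates the method with the triangle statistic $\operatorname{tr}A^3$, and suggests that it applies to counts built from matrix sums and products. His independence argument is valid when no term uses a link twice, but a matrix power usually has such terms. One may still hope that a statistic given by a few matrix products has an expectation given by a few more. We identify the statistics for which an efficient procedure exists. The lower bound has three steps.

1. Repeated links fold closed walks into more complex graphs, which we call templates. The coefficient of a template in $E_f$ is a linear function of $f$.
2. If a template of large treewidth has a nonzero coefficient, then $E_f$ is hard to compute.
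3. If all these coefficients vanish, the resulting linear equations force $f$ to be a combination of the tractable statistics. This step is the main contribution.

Expected statistics serve as null values in significance tests and as moment-matching objectives for generative models [12]. Their complexity has been studied for probabilistic databases. Grohe, Lindner and Standke [7] compute the expected count of a fixed query in polynomial time, with an exponent that grows with the query. The closest lower bound that we know is by Feng et al. [5]. They exhibit a particular family of queries that is easy on deterministic data and #W[1]-hard in expectation. Godsil and Gutman [6] expressed matching polynomials and permanents as expectations of spectral statistics, which also points to particular hard cases. Our result covers all trace statistics, including signed combinations in which hard terms may cancel.

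Step 2 adapts the principle of Curticapean, Dell and Marx [3] that a combination of homomorphism counts is as hard as its hardest term. That principle leaves open which terms survive cancellation. The special role of the determinant in our answer parallels the immanant dichotomy of Hartmann [8] and Curticapean [2]. There the functions themselves are hard to evaluate, whereas here all the hardness comes from averaging.

## 2 Independent-Link Distributions

We consider two models, each specified by a matrix $P$ of rational probabilities.

- In the **directed model**, all $N^2$ entries of $A$ are independent, and loops are allowed. This is the conditional distribution used in [11].
- In the **undirected model**, $A$ is symmetric with zero diagonal, and the entries above the diagonal are independent. Here $p_1=0$, and we omit this variable.

In a mixture model, $P$ depends on a latent variable, and $E_f(P)$ is the expectation given that variable. Relabelling the nodes uniformly at random turns any $P$ into an exchangeable mixture with the same expected trace statistics. Our lower bounds therefore apply to such mixtures too.

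## 3 Trace Statistics

The variable $p_n$ has degree $n$. For an integer partition $\lambda$, let $|\lambda|$ be its sum, $\#\lambda$ its number of parts, and $b(\lambda)$ the sum of its parts of size at least 3. Put $p_\lambda=\prod_i p_{\lambda_i}$, and let $z_\lambda=\prod_n n^{r_n}r_n!$, where $r_n$ parts equal $n$. The coefficients of $\det(I+sA)=\sum_m e_ms^m$ are the trace statistics [9]

$$e_m=\sum_{|\lambda|=m}(-1)^{m-\#\lambda}\,p_\lambda/z_\lambda .\tag{1}$$

The **basic statistics** are the following, for all $i,j,m\ge0$:

- in the directed model, $p_1^ip_2^j$ and $p_1^ie_m$;
- in the undirected model, $p_2^j$.

The **defect** $\delta(f)$ is the least $d$ such that $f$ is a linear combination of products

$$p_\mu\cdot g\qquad\text{with } |\mu|\le d \text{ and } g \text{ basic}.\tag{2}$$

These products are homogeneous, so the defect and a representation (2) can be found by finite linear algebra. In the undirected model, $\delta(f)$ is the largest $b(\lambda)$ over the monomials $p_\lambda$ of $f$. For example, the $k$-th power of the triangle count has defect $3k$. Table 1 gives further examples.

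| Statistic | Directed defect | Undirected defect |
|---|---|---|
| $p_2^k$ | $0$ | $0$ |
| $p_k$ | between $\lfloor k/2\rfloor$ and $k$ | $k$ |
| $e_k$ | $0$ | $k$ |
| $e_k^2$ | $k$ | $2k$ |

*Table 1: Defects of some statistics, for $k\ge6$.*

To check the directed lower bounds, write $f=\sum c_\lambda p_\lambda$. By (1) and (2), if all parts of $\lambda$ exceed $\max(\delta(f),2)$, then $(-1)^{\#\lambda}z_\lambda c_\lambda$ depends only on $|\lambda|$. Now compare the partition with one part to the partition with two nearly equal parts.

## 4 Expected Trace Statistics

We first determine when it is enough to evaluate the statistic on the expected adjacency matrix.

**Proposition 1.** *The identity $E_f(P)=f(P)$ holds for all $N$ and $P$ if and only if*

- *$f$ is a linear combination of the $e_m$, in the directed model;*
- *$f$ is a linear combination of $1$ and $p_3$, in the undirected model.*

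Thus the triangle example of [11] is essentially the only undirected one. Our main result allows arbitrary algorithms.

**Proposition 2.** *The following hold in both models.*

1. *If $f$ has degree $k$ and is given as a combination of $T$ products (2), then $E_f(P)$ can be computed with $T\,N^{d}\,(N+k)^{O(1)}$ arithmetic operations on numbers of polynomial length.*
2. *Assume the Exponential Time Hypothesis (ETH). There are absolute constants $c_0>0$ and $\delta_0$ such that, for every fixed $f$ with defect $\delta\ge\delta_0$, no algorithm computes $E_f$ in time $O(N^{c_0\delta/\log\delta})$. This holds even if the entries of $P$ come from a finite set that depends only on $f$.*
3. *Let $\mathcal F$ be a recursively enumerable family of trace statistics. Computing $E_f(P)$ from $f\in\mathcal F$ and $P$, with parameter $f$, is fixed-parameter tractable if $\mathcal F$ has bounded defect. Otherwise it is #W[1]-hard under parameterized Turing reductions.*

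For example, $\operatorname{tr}A^k$ takes $O(\log k)$ matrix multiplications, but under ETH its expectation takes time $N^{\Omega(k/\log k)}$. In the directed model, the mean of $e_k$ is a coefficient of one determinant, while its variance is #W[1]-hard.

## 5 Templates and Routings

A **template** $S$ is a graph of the kind allowed in the model, without isolated nodes, in which each link is labelled **sure** or **rare**. Loops are always sure. Minors and treewidth refer to the underlying simple undirected graph.

A **routing** of $S$ is obtained as follows.

1. Replace each link $e$ by $m_e\ge1$ numbered copies. Each copy has two ends.
2. At each node, choose a perfect matching of the ends that lie there. In the directed model, heads must be matched with tails.
3. Call two ends at a node **tied** if they are matched, or if they belong to copies of the same rare link. At every node, the ties are required to connect all the ends.

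The matchings arrange the copies into closed circuits. The lengths of these circuits form a partition, the **type** of the routing. Its **weight** is $1/\prod_e m_e!$. Using variables $x_n$ of degree $n$, and $x_\lambda=\prod_i x_{\lambda_i}$, define the formal series

$$X(S)=\sum_{\text{routings}}\text{weight}\cdot x_{\text{type}} .$$

For $f=\sum c_\lambda p_\lambda$, define a linear functional by

$$\chi_f(x_\lambda)=\begin{cases}z_\lambda c_\lambda&\text{in the directed model,}\\ 2^{\#\lambda}z_\lambda c_\lambda&\text{in the undirected model.}\end{cases}$$

It vanishes above the degree of $f$, so it can be applied to series. The **coefficient** of $S$ is $\chi_f(X(S))$. A template with a nonzero coefficient has at most $\deg f$ links.

A **constraint problem on $S$** consists of a finite domain $D$ and a binary relation on $D$ for each pair of distinct adjacent nodes. A solution is a map $V(S)\to D$ that satisfies all the relations.

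**Proposition 3.** *If $\chi_f(X(S))\ne0$, then the solutions of a constraint problem on $S$ can be counted with $O_f(1)$ evaluations of $E_f$ and additional time $O_f(|D|^3)$. The matrices used have order $O_f(|D|)$, and their entries come from a finite set that depends only on $f$.*

For example, take the undirected complete graph on $1,2,3,4$, with rare links $12$ and $34$ and all other links sure. The closed walk $1,2,3,4,1,2,4,3,1$ gives a routing of type $(8)$. So computing $E[\operatorname{tr}A^8]$ is at least as hard as counting 4-cliques.

For a general $f$, routings of different types may cancel. The next proposition limits this cancellation.

**Proposition 4.** *There is an absolute constant $c_1>0$ such that every $f$ with $\delta(f)>2160$ has a template with a nonzero coefficient and treewidth at least $c_1\delta(f)$.*

## 6 Conclusion

The cost of an exact expected trace statistic is governed by its defect. The available shortcuts are sums of independent variables, determinants with independent rows, and conditioning on a bounded number of links. Unless FPT = #W[1], they account for every tractable recursively enumerable family. The logarithmic gap in the exponent is inherited from the known lower bound for constraint problems [10]. We have not addressed approximation, or statistics that also involve transposes or the all-ones vector.

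## Proof of Proposition 1

The function $E_f$ is multilinear in the independent entries of $P$, and $E_f=f$ whenever $f$ is multilinear in those entries. So we must find the multilinear trace statistics.

In the directed model, each $e_m$ is a sum of minors and hence multilinear. Conversely, restrict $f$ to diagonal matrices of order $N\ge\deg f$. The restriction determines $f$, and a multilinear symmetric polynomial is a combination of elementary ones.

In the undirected model, $1$ and $p_3$ are multilinear. Conversely, let $f$ be multilinear, and write $f_i,f_{ij}$ for its partial derivatives in the variables $p_i$. Evaluate $f$ on a block matrix $sA\oplus B$, where $A,B$ are real symmetric with zero diagonal. Differentiating twice with respect to one link of $A$ gives

$$\sum_i s^if_i\,p_i''(A)+\sum_{i,j}s^{i+j}f_{ij}\,p_i'(A)p_j'(A)=0 .$$

Every real spectrum with sum zero is attained by such a $B$. Hence $p_2(B),\dots,p_{\deg f}(B)$ are algebraically independent when $B$ is large. The identity therefore holds with $f_i,f_{ij}$ evaluated at an arbitrary point, and we may compare powers of $s$.

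Let $n\neq3$, and suppose inductively that $f_i=0$ for all $i<n$ other than 3. The coefficient of $s^n$ gives $f_np_n''(A)=0$ if $n\ne6$, and $f_6p_6''(A)+f_{33}p_3'(A)^2=0$ if $n=6$. Some closed walk of length $n$ repeats a link, so $p_n''$ is not identically zero. This gives $f_n=0$ for $n\ne6$. For $n=6$, taking $A$ to be a single link gives $f_6=0$, and then a triangle gives $f_{33}=0$. So $f$ is an affine function of $p_3$. ∎

## Proof of Proposition 2

**Part 1.** Expand $p_\mu(A)$ into at most $N^d$ monomials in the entries of $A$. Each monomial is the indicator that some set $F$ of links is present. Its product with $g(A)$ has expectation $E_g(P^F)\prod_{e\in F}P_e$, where $P^F$ sets the probabilities in $F$ to 1. It remains to treat basic statistics.

The pair $(p_1,p_2)$ is the sum of the independent vectors $(A_{uu},A_{uu})$ and $(0,2A_{uv}A_{vu})$ for $u<v$. It takes $O(N^3)$ values, so repeated convolution computes its distribution and its moments.

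For $p_1^ie_m$, multiply row $u$ of $I+sA$ by $\zeta^{A_{uu}}$. The rows remain independent, and the determinant is linear in each row. Therefore

$$E\big[\zeta^{p_1}\det(I+sA)\big]=\det\Big(E\big[\zeta^{A_{uu}}(I+sA)_{uv}\big]\Big)_{u,v}.$$

Interpolate this polynomial in $\zeta$ and $s$, take the coefficient of $s^m$, apply $(\zeta\,\partial_\zeta)^i$, and set $\zeta=1$.

**Parts 2 and 3.** We use two published results.

- Under ETH there is a constant $c>0$ such that, for each fixed graph of treewidth $w\ge2$, satisfiability of constraint problems on that graph cannot be decided in time $O(|D|^{cw/\log w})$. This is due to Marx [10], in the form stated in [1, Theorem 2.7].
- Counting solutions of constraint problems on a recursively enumerable class of graphs of unbounded treewidth is #W[1]-hard, with the graph as parameter [4].

Part 2 follows from the first result and Propositions 3 and 4, by taking $c_0$ small and $\delta_0$ large.

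In Part 3, bounded defect is handled by Part 1. If the defect is unbounded, consider the templates that have a nonzero coefficient for some $f\in\mathcal F$. Their underlying graphs form a recursively enumerable class, which has unbounded treewidth by Proposition 4. Given a graph in this class, search for a corresponding $f$ and $S$, and apply Proposition 3. ∎

## Proof of Proposition 3

Take $j$ numbered abstract links. A *wiring* $\sigma$ is a perfect matching of their $2j$ ends, with heads matched to tails in the directed model. Its circuits define its type. Put $w_j=j!$ in the directed model and $w_j=2^jj!$ in the undirected model. The number of wirings of type $\lambda$ is $w_j/z_\lambda$ and $w_j/(2^{\#\lambda}z_\lambda)$, respectively [9]. Hence

$$f(A)=\sum_j\frac1{w_j}\sum_\sigma\chi_f(x_{\operatorname{type}\sigma})\sum_\varphi\prod_{i=1}^jA_{\varphi(i)} .$$

Here $\varphi$ maps ends to nodes and is constant on matched pairs, and $\varphi(i)$ is the node pair assigned to link $i$.

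Mixed cumulants of independent variables vanish. The moment–cumulant formula therefore gives

$$E\prod_iA_{\varphi(i)}=\sum_\pi\prod_{B\in\pi}\kappa_{|B|}(P_{\varphi(B)}),$$

where $\pi$ ranges over the partitions of the abstract links such that $\varphi$ sends each block to a single link. The Bernoulli cumulants are defined by $\sum_r\kappa_r(\varepsilon)u^r/r!=\log(1+\varepsilon(e^u-1))$. Thus $\kappa_r$ has degree at most $r$, and

$$\kappa_r(\varepsilon)=\varepsilon+O(\varepsilon^2),\qquad\kappa_1(1)=1,\qquad\kappa_r(1)=0\quad(r\ge2).\tag{3}$$

Given a constraint problem, build a graph on $V(S)\times D$. Link $(u,\alpha)$ to $(v,\beta)$ if $uv$ is a link of $S$ and $(\alpha,\beta)$ satisfies its relation. For a loop, require $\alpha=\beta$. Give the links above $e$ probability $\varepsilon_e$, and give all other pairs probability zero. Finally, repeat each row and column above the node $v$ exactly $a_v$ times.

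With $k=\deg f$, the value of $E_f$ is a polynomial of degree at most $k$ in each $a_v$ and each $\varepsilon_e$. Interpolate it from the values $a_v\in\{1,\dots,k+1\}$ and $\varepsilon_e\in\{0,1/k,\dots,1\}$.

Group its terms by $(\sigma,\pi,\psi)$, where $\psi$ is the projection of $\varphi$ to $S$. Consider the equivalence relation on ends generated by $\sigma$ and by identifying corresponding ends within each block of $\pi$. The map $\varphi$ chooses one node for each class. So the exponent of $a_v$ is the number of classes above $v$.

Now perform the following operations on the polynomial.

1. Take the coefficient of $\prod_va_v$. This leaves exactly one class above each node.
2. For each rare link $e$, take the coefficient of $\varepsilon_e^1$. By (3), this leaves exactly one block above $e$.
3. For each sure link $e$, subtract the value at $\varepsilon_e=0$ from the value at $\varepsilon_e=1$. By (3), this leaves at least one block above $e$, and all these blocks are singletons.

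The surviving triples are routings of $S$, with copies numbered in increasing order. Each routing arises from $w_j/\prod_em_e!$ choices of $\psi$. For each triple, the maps $\varphi$ correspond to the solutions of the constraint problem. So the result is $\chi_f(X(S))$ times the number of solutions. ∎

## Proof of Proposition 4

### Two paths with large treewidth

We need the following standard fact. There is $c>0$ such that, for every $q\ge2$, some union $\Gamma_q$ of two paths $1,\dots,q$ and $\rho(1),\dots,\rho(q)$, with $\rho$ a permutation, has treewidth at least $cq$.

To see this, let $c$ be small and $q$ large. If the treewidth is below $cq$, a balanced separator gives a node set $W$ with $q/4\le|W|\le2q/3$ and at most $3cq$ boundary edges on each path. A path has at most $2\cdot2^{\eta(3c)q}$ such subsets, where $\eta$ is the binary entropy. A random $\rho$ maps a given one to another with probability at most $\binom q{|W|}^{-1}\le2^{-q/4}$. The union bound $4\cdot2^{(2\eta(3c)-1/4)q}$ is below 1. Decreasing $c$ covers the finitely many remaining $q$.

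Fix $q\ge2$ and put $d=18q$. It suffices to prove the following.

**Claim.** *If $\chi_f(X(S))=0$ for every template $S$ with a $\Gamma_q$ minor, then $\delta(f)\le60d=1080q$.*

Assume the hypothesis. Call a node **plain** if it meets exactly two links, both sure, with one entering and one leaving in the directed model. At a plain node, the only ties are the matched pairs. So both links have multiplicity one in every routing.

A sure $n$-cycle therefore has series $x_n$. Likewise, a sure loop has series $x_1$, and a single undirected sure link has series $x_2/2$. Since $X$ is multiplicative over components,

$$\chi_f(X(S)\,x_\mu)=0\quad\text{for all }\mu\text{ and all }S\text{ with a }\Gamma_q\text{ minor}.\tag{4}$$

Steps 1–3 concern the directed model only. They split off the determinant part of $f$. Step 4 treats both models.

### Step 1: Gadgets

A **gadget** is a piece of a template with $r$ input and $r$ output terminals. Each terminal meets a single link, which is sure. We attach gadgets to each other and to sure paths so that the terminals become plain nodes. The pieces are then routed independently.

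The **value** of a gadget is a weighted sum over its routings, with multiplicity one on the terminal links. A routing contributes $x_\mu t_1^{\ell_1}\cdots t_r^{\ell_r}\tau$ if its closed circuits have type $\mu$, and the path from input $i$ has length $\ell_i$ and ends at output $\tau(i)$. Concatenation multiplies values from left to right. For the transposition $s=(12)$, we have $st_2=t_1s$. We allow linear combinations of gadgets that are finite in each degree, with coefficients that may involve the $x_n$.

A **junction** consists of a rare link $u\to v$, with sure links from the $r$ inputs to $u$ and from $v$ to the $r$ outputs. The rare link has multiplicity $r$, and there are $(r!)^2$ routings of weight $1/r!$. So its value is $(t_1\cdots t_r)^3\sum_\tau\tau$. For $r=2$, write

$$J=(t_1t_2)^3(1+s).$$

Let $t$ be a variable of degree one, and put

$$y_n=x_n+t^n.$$

We now build combinations of connected gadgets whose values involve only the identity permutation and produce $y_n$.

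*The case $n\ge9$.* On three strands, put $T=t_1t_2t_3$, $B_{12}=1+(12)$, $B_{23}=1+(23)$, and $B_{123}=\sum_\tau\tau$. Direct expansion gives $B_{12}B_{23}B_{12}=B_{12}+B_{123}$, the familiar Kazhdan–Lusztig relation. Since $T$ is central,

$$T^9B_{12}=(T^3B_{12})(T^3B_{23})(T^3B_{12})-T^6(T^3B_{123}).$$

Both terms on the right are values of connected gadgets made of junctions and sure paths. Call their difference a **piece**.

Let $1\le j\le n/9$. Concatenate $j$ pieces along strands 1 and 2, giving each piece its own third strand. Close strand 1 with $n-9j$ further sure links. As $B_{12}^j=2^{j-1}B_{12}$, the value is $2^{j-1}t_2^{9j}(x_n+t_2^n)$ times the ninth power of the variable of each third strand. When all strand variables equal $t$, it is

$$2^{j-1}t^{18j}y_n.\tag{5}$$

*The case $2\le n\le8$.* Take a directed $n$-cycle with two consecutive rare links $u_0\to u_1\to u_2$ and all other links sure. If $n=2$, then $u_2=u_0$. Attach input 1 at $u_0$, output 1 and input 2 at $u_1$, and output 2 at $u_2$. Write the value as $U+Vs$.

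Both rare links have the same multiplicity $m$, and the other cycle links have multiplicity $m-1$. No input link is matched directly to an output link, since that pair would be tied to nothing else. It follows that $V$ is divisible by $(t_1t_2)^3$. Also $m\ge2$, since otherwise the two matched pairs at $u_1$ would not be connected.

The terms of lowest degree have $m=2$. There are 16 such routings, each of weight $1/4$. They fall into four equal classes, according to whether each input leaves by its own output immediately after its first rare link. Their sum is

$$(t_1t_2)^3\big(x_n+t_1^n+t_2^n+t_1t_2^{\,n-1}s\big).$$

Subtract $V(t_1t_2)^{-3}J$, which is a combination of junctions with lengthened input paths. We obtain a combination of connected gadgets with value $U-V$. We also call this combination a piece. At $t_1=t_2=t$ its value is

$$t^6\tilde y_n,\qquad\text{where }\tilde y_n=y_n+\text{terms of higher degree}.\tag{6}$$

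Every homogeneous component of $\tilde y_n$ lies in the ideal generated by $y_n,y_{n+1},\dots$. Indeed, all closed circuits of the gadget have length at least $n$. So it suffices to show that $U-V$ vanishes at $t_1=t_2=t$ and $x_i=-t^i$. Under this substitution, the sign of a routing is $(-1)$ to the number of circuits after each output is joined to its own input. Exchange the partners of the heads of the first two copies of $u_0\to u_1$. This involution preserves the weight, the degree and the connectivity of the ties. It changes the number of circuits by one, so the terms cancel.

### Step 2: Products of the $y_n$

Let $L$ be the degree-preserving linear map with $L(t^\ell x_\mu)=x_\ell x_\mu$ for $\ell\ge1$. It describes closing a strand into a circuit. Let $\mathcal K$ be the ideal of series $Y$ in $t$ and the $x_n$ such that $\chi_f(L(t^dYZ))=0$ for every series $Z$. We show that

$$y_\nu:=\prod_iy_{\nu_i}\in\mathcal K\quad\text{if all parts of }\nu\text{ are at least 2 and }|\nu|\ge d.\tag{7}$$

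A part $n$ can supply up to $\max(1,\lfloor n/9\rfloor)\ge n/17$ pieces. So we can choose exactly $q$ pieces from the parts of $\nu$. Number them so that pieces from the same part are consecutive.

Each piece has two strands that have not been closed. Form one cycle that runs through the first of these strands in the order $1,\dots,q$, then through the second in the order $\rho(1),\dots,\rho(q)$, and then through any number of additional sure links. Expanding the pieces gives a combination of templates. In each of them, contracting the $q$ connected gadgets exhibits a $\Gamma_q$ minor.

The powers of $t$ in (5) and (6) have total exponent at most $18q=d$. Thus (4) shows that $\prod_i\tilde y_{\nu_i}\in\mathcal K$, where we read $\tilde y_n$ as $y_n$ for $n\ge9$ and for unused parts.

For a monomial $M$, the series $M\prod_i\tilde y_{\nu_i}$ differs from $My_\nu$ by a combination of terms $M'y_{\nu'}$ of higher degree, with $\nu'_i\ge\nu_i$ for all $i$. Series with all terms of degree above $\deg f$ lie in $\mathcal K$. Downward induction on the degree of $My_\nu$, simultaneously for all $M$ and $\nu$, proves (7).

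### Step 3: The determinant part

Let $\lambda$ consist of a part $\ell\ge d$, further parts $\mu_i\ge2$, and $a$ parts equal to 1. Then

$$x_\lambda=x_1^a\,L\Big(t^\ell\prod_i(y_{\mu_i}-t^{\mu_i})\Big).$$

Expanding the product and applying (7) gives

$$\chi_f(x_\lambda)=(-1)^{\#\lambda}\sum_I\theta(|\lambda|,a,\lambda_I).\tag{8}$$

Here $I$ ranges over the sets of indices of parts of size at least 2 whose sum is less than $d$, and $\lambda_I$ is the partition formed by those parts. The function $\theta$ is

$$\theta(j,a,\nu)=(-1)^{a+1+\#\nu}\,\chi_f\big(x_1^aL(t^{\,j-a-|\nu|}y_\nu)\big)$$

if $j-a-|\nu|\ge d$, and zero otherwise. It has finite support.

The right side of (8) makes sense for every partition $\lambda$, with $a$ its number of parts equal to 1. Let $g$ be the trace statistic for which it equals $\chi_g(x_\lambda)$. We need two properties of $g$.

*First, $\delta(g)\le d$.* Let $\nu$ have all parts at least 2, and let $|\nu|+i+m=j$. By (1), the functional of $p_\nu p_1^ie_m$ on partitions $\lambda$ of $j$ is a fixed nonzero multiple of

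$$(-1)^{\#\lambda}\binom ai\,\big|\{I:\lambda_I=\nu\}\big| .$$

The functions $\binom ai$ with $0\le i\le j-|\nu|$ span all functions of $a\in\{0,\dots,j-|\nu|\}$. So $g$ is a combination of such products with $|\nu|<d$.

*Second, $\chi_g(X(S)x_\mu)=0$ for all $\mu$, if $S$ is loopless and has at least $d$ rare links whose multiplicity is at least two in every routing.* Expand this quantity by (8). We obtain a sum over routings together with a set $I$ of circuits and parts of $\mu$, of total length less than $d$. Take the first of these rare links that the circuits in $I$ do not visit, and exchange the partners of the heads of its first two copies. This involution preserves $I$, the weight and the degree. It preserves $a$ because $S$ is loopless. It changes the number of circuits by one, so the sum vanishes.

### Step 4: The remainder

Put $h=f-g$ in the directed model and $h=f$ in the undirected model. Call a template **large** if it is loopless, has a $\Gamma_q$ minor, and has at least $d$ rare links whose multiplicity is at least two in every routing. By (4) and Step 3,

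$$\chi_h(X(S)x_\mu)=0\quad\text{for all }\mu\text{ and all large }S.\tag{9}$$

In the directed model, (8) also shows that $\chi_h(x_\lambda)=0$ whenever $\lambda$ has a part of size at least $d$.

We show that every monomial $p_\lambda$ of $h$ has $b(\lambda)<60d$. This gives $\delta(h)<60d$ and proves the Claim.

Suppose otherwise. Among the partitions with $\chi_h(x_\lambda)\ne0$ and $b(\lambda)\ge60d$, choose $\lambda$ so that the pair $(|\lambda|,\sum_i\lambda_i^2)$ is lexicographically largest. Say that $x_{\lambda'}$ is **later** if $b(\lambda')\ge b(\lambda)$ and its pair is larger. Then $\chi_h$ vanishes on later monomials. To contradict (9), it suffices to express

$$\text{a nonzero multiple of }x_\lambda\;+\;\text{later monomials}\tag{10}$$

as a combination of series $X(S)x_\mu$ with $S$ large. In both cases below, $\mu$ consists of the parts of $\lambda$ that the construction does not use.

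Extend both paths of $\Gamma_q$ by the nodes $q+1,\dots,d$. Let $\Gamma$ be the union of the extended paths, with common edges counted twice.

**Case 1: $\lambda$ has at least $4(d-1)$ parts of size at least 3.**

Subdivide each edge of $\Gamma$ once. This gives a simple connected bipartite graph $H$ with $4(d-1)$ edges and minimum degree at least two. Assign a different part of size at least 3 to each edge. Write edges as $uw$, where $u$ is an old node and $w$ a subdivision node.

Replace an edge $uw$ with assigned part $n$ by a sure path of length $n-2$ from $u$ to $w$. Add a node $o$, with rare links from $o$ to every $u$ and from every $w$ to $o$. Call this template $S$.

At $u$ and at $w$, every end of a sure copy must be matched to a copy of the rare link. Otherwise two sure ends would be tied only to each other. Hence all rare links have multiplicity at least two, and $S$ is large.

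It also follows that every routing contains, for each assigned part $n$, a trip of length $n$ from $o$ to $o$. These trips use disjoint copies and lie on circuits of length at least 3. So $b$ does not decrease. If the routing has further copies, the degree increases. Otherwise its circuits are concatenations of the trips, and any proper concatenation increases the sum of squares.

Finally, closing each trip onto itself is a valid routing: the ties at $o$ are connected because $H$ is connected. All weights are positive, so $X(S)x_\mu$ has the form (10).

**Case 2: $\lambda$ has fewer than $4(d-1)$ parts of size at least 3.**

For each part $n\ge12$, take a sure $n$-cycle. Order these cycles by nondecreasing length. On each cycle, mark $\lfloor n/4\rfloor$ successive **slots** of four links. Call all but the first and last slots **inner**. Since $\lfloor n/4\rfloor-2\ge n/4-3$, and $n/4-3<0$ for $n<12$, the number of inner slots is at least

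$$b(\lambda)/4-12d\ge3d.$$

Pair the last slot of each cycle with the first slot of the next cycle. List the inner slots in order, cycle by cycle. Label the first $d$ of them according to the first path of $\Gamma$, and the last $d$ according to the second path. Pair slots with equal labels.

We replace each pair of slots by a combination of junctions with four terminals. In every resulting template, contracting the junctions exhibits a $\Gamma_q$ minor. Each junction has a rare link of multiplicity at least two. So all these templates are large.

*Directed model.* All parts of $\lambda$ are smaller than $d$, so paired slots lie on different cycles. Take the earlier cycle as strand 1. Replace four links of strand 1 and three links of strand 2 by

$$t_1J-Jt_2=t_1^4t_2^3-t_1^3t_2^4 .$$

The first term restores the original lengths. The second moves one link from the earlier cycle to the later one.

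Choosing the first term everywhere gives $x_\lambda$. Every other choice gives $\pm x_{\lambda+\Delta}$, where $\Delta$ is a nonempty sum of such moves. We have $\Delta\ne0$, because the earliest cycle involved only loses links. We also have $\langle\lambda,\Delta\rangle\ge0$, so the sum of squares increases. Each slot keeps at least three links, so $b$ is unchanged, as is the degree. This gives (10).

*Undirected model.* Delete the first three links of both slots, leaving four distinct loose ends. Let $\alpha$ be their original pairing, and let $\beta,\gamma$ be the other two. For a pairing $\xi$, let $J_\xi$ be the junction that attaches the two pairs of $\xi$ by sure links to the two endpoints of a rare link.

The terms of lowest degree have multiplicity two on the rare link. They join the loose ends by paths of length three, according to the two pairings other than $\xi$, each with total weight one. Insert

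$$\tfrac12\,(J_\beta+J_\gamma-J_\alpha).$$

Its part of lowest degree is $\tfrac12\big((\alpha+\gamma)+(\alpha+\beta)-(\beta+\gamma)\big)=\alpha$. So the whole combination, multiplied by $x_\mu$, is $x_\lambda$ plus terms of higher degree.

It remains to check that $b$ does not decrease in those terms. Each template is simple, and each sure link meets a plain node and has multiplicity one. A circuit of length two uses two copies of the same link. So every sure link lies on a circuit of length at least 3. The same holds for at least two copies of each rare link, namely those matched to sure links at one endpoint. The sure links and these copies together number exactly the total length of the original cycles. This gives (10).

Both cases contradict (9), which proves the Claim. Taking $q=\lfloor(\delta(f)-1)/1080\rfloor$ proves the proposition. ∎

## References

[1] V. Cohen-Addad, É. Colin de Verdière, D. Marx and A. de Mesmay. Almost tight lower bounds for hard cutting problems in embedded graphs. *Journal of the ACM*, 2021. arXiv:1903.08603.

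[2] R. Curticapean. A full complexity dichotomy for immanant families. In *Proceedings of STOC*, 2021.

[3] R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In *Proceedings of STOC*, 2017.

[4] V. Dalmau and P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoretical Computer Science*, 329, 2004.

[5] S. Feng, B. Glavic, A. Huber, O. Kennedy and A. Rudra. Computing expected multiplicities for bag-TIDBs with bounded multiplicities. arXiv:2204.02758, 2022.

[6] C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*. North-Holland, 1981.

[7] M. Grohe, P. Lindner and C. Standke. Probabilistic query evaluation with bag semantics. arXiv:2201.11524, 2022.

[8] W. Hartmann. On the complexity of immanants. *Linear and Multilinear Algebra*, 18, 1985.

[9] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, 2nd edition, 1995.

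[10] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[11] O. Schulte. Computing expected motif counts for exchangeable graph generative models. arXiv:2305.01089, 2023.

[12] K. Zahirnia, O. Schulte, P. Naddaf and K. Li. Micro and macro level graph modeling for graph variational auto-encoders. arXiv:2210.16844, 2022.
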